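# Exact simulation of stick-breaking means with an unbounded black box generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact simulation of $Z=\sum_t W_tY_t$ when the law of the non-constant real random variable $Y$ is unknown, independent copies of $Y$ can be requested, and a bound $\mathbb P\{|Y|>x\}\le H(x)$ is given. The weights are either two-parameter Poisson–Dirichlet, or come from the identity $Z\stackrel{\mathcal L}{=}VY+(1-V)Z$, where $V$ has a computable density that is bounded below on an interval and $\mathbb E\{\log(1/(1-V))\}<\infty$. We determine for which $H$ an exact sampler exists. If $H$ never vanishes, every exact sampler requests infinitely many copies of $Y$ on average, for every input law. We find the optimal growth rate of the truncated mean number of requests and give algorithms that attain it. For the second family of weights we also find the optimal constant, under a slow variation condition that covers power, exponential and Gaussian tail bounds.

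**Keywords and phrases.** Random variate generation. Perpetuities. Dirichlet means. Poisson–Dirichlet. Generalized gamma convolutions. Bernoulli factory. Lower bounds.

## Introduction

Let $Y_1,Y_2,\ldots$ be independent copies of $Y$, and let $V_1,V_2,\ldots\in(0,1)$ be independent of each other and of the $Y_t$. Our object is the stick-breaking mean

$$Z=\sum_{t\ge1}W_tY_t,\qquad W_t=V_tR_{t-1},\qquad R_t=\prod_{s\le t}(1-V_s).\tag{1}$$

One calls $Y$ the generator of $Z$. If the $V_t$ are copies of one variable $V$, then $Z\stackrel{\mathcal L}{=}VY+(1-V)Z$.

The Double CFTP method of Devroye and James [2011] samples the solution of this identity exactly while treating $Y$ as a black box. It needs a known bounded interval containing $Y$, so it does not apply to a Dirichlet process with a normal base measure, for example. We determine when this restriction can be removed and what its removal costs. We work under three assumptions.

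(i) The weights follow one of two models.

- *The i.i.d. model.* The $V_t$ are copies of a variable $V$ that can be sampled. Its density $h$ can be evaluated, $h\ge\beta>0$ on $[v_0,v_1]\subset(0,1)$ with $\beta$ and $v_0<v_1$ known, and $\mu=\mathbb E\{\log(1/(1-V))\}<\infty$. We put $m(x)=\mu^{-1}\log x$.
- *The Poisson–Dirichlet model.* $V_t$ is beta $(1-\alpha,\theta+t\alpha)$, where $0<\alpha<1$ and $\theta>-\alpha$. We put $m(x)=x^\alpha$.

(ii) The only access to $Y$ is through *calls*, each of which returns an independent copy.

(iii) The law of $Y$ belongs to $\mathcal P(H)$, the class of laws on $\mathbb R$, other than point masses, with $\mathbb P\{|Y|>x\}\le H(x)$ for all $x\ge0$. The envelope $H:[0,\infty)\to[0,1]$ is known, nonincreasing and right-continuous.

A *sampler* is a randomized procedure that stops after $N$ calls and returns a number. It is *exact* for a law of $Y$ if $N<\infty$ almost surely and the output is distributed as $Z$. Our lower bounds allow arbitrary auxiliary randomness and arbitrary measurable stopping and output rules. Our algorithms use real arithmetic and halt after finitely many operations with probability one. They evaluate $H$, and use an upper bound on $\int_x^\infty H\,dm$ that tends to zero as $x\to\infty$. Cost always means the number of calls.

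Everything is governed by the function

$$\Lambda(n)=\int_1^\infty\min(1,nH(x))\,dm(x).$$

**Theorem 1.** *If $\Lambda(1)<\infty$, there is a sampler that is exact for every law in $\mathcal P(H)$ and satisfies, for each of them,*
$$\mathbb E\{\min(N,n)\}=O(1+\Lambda(n)).$$
*If $\Lambda(1)=\infty$, no sampler is exact even for all the compactly supported laws in $\mathcal P(H)$.*

**Theorem 2.** *Let $\Lambda(1)<\infty$ and $H>0$ everywhere. There is a $c>0$, depending only on the weights and on $H$, such that every sampler exact on $\mathcal P(H)$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathbb E\{\min(N,n)\}}{\Lambda(n)}\ge c$$
*for every law in $\mathcal P(H)$. In particular, $\mathbb E\{N\}=\infty$ for every such law.*

**Theorem 3.** *In the i.i.d. model, assume in addition that $\Lambda$ is slowly varying. Then Theorem 2 holds with $c=1$. For each $\epsilon>0$, some sampler exact on $\mathcal P(H)$ has $\limsup_n\mathbb E\{\min(N,n)\}/\Lambda(n)\le1+\epsilon$ for every law in $\mathcal P(H)$.*

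The function $\Lambda$ is bounded precisely when $H$ vanishes eventually. So, for these classes, a known bound on $|Y|$ is necessary and sufficient for finite expected cost. The table gives the optimal truncated mean in three unbounded cases.

| $H(x)$ for large $x$ | i.i.d. model | Poisson–Dirichlet model |
|---|---|---|
| $\exp(-x^p)$ | $(\log\log n)/(p\mu)$ | order $(\log n)^{\alpha/p}$ |
| $x^{-p}$ | $(\log n)/(p\mu)$ | order $n^{\alpha/p}$ if $p>\alpha$; otherwise no sampler |
| $(\log x)^{-p}$ | order $n^{1/p}$ if $p>1$; otherwise no sampler | no sampler |

Exact methods for perpetuities and related laws with unbounded inputs were given by Blanchet and Sigman [2011], Chi [2012] and Dassios, Qu and Lim [2019]. They use analytic knowledge of the input law, as do the formulas for Poisson–Dirichlet means of James, Lijoi and Prünster [2008]. Guglielmi, Holmes and Walker [2002] and Arbel, De Blasi and Prünster [2019] give approximations. Impossibility results for other black box problems are due to Asmussen, Glynn and Thorisson [1992], Henderson and Glynn [2003] and Jacob and Thiery [2015]. Our lower bound hides a rare large value in the input, an idea that goes back to Bahadur and Savage [1956]. We know of no earlier matching upper and lower bounds for (1) with an unbounded black box generator.

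Throughout, $U$ is uniform on $[0,1]$, $B_{a,b}$ is beta $(a,b)$ and $G_a$ is gamma $(a)$. The letter $C$ denotes finite constants that do not depend on $n$ and may change from line to line.

The means $\mathbb E\{W_t\}$ decrease geometrically in the first model and are $O(t^{-1/\alpha})$ in the second. Hence

$$\sum_t\min(1,y\,\mathbb E\{W_t\})\le C(1+m(y)),\qquad y\ge1.\tag{2}$$

If $\Lambda(1)<\infty$ and the tail of $|Y|$ is at most $H$, then (2) and Jensen's inequality give $\sum_t\mathbb E\{\min(1,W_t|Y_t|)\}<\infty$. So (1) converges absolutely with probability one.

## Splitting and doubling

A sampler must guarantee that the infinitely many $Y_t$ it never sees are not too large. The first lemma lets it decide in advance which of them may be large. Splitting a law by a Bernoulli factory goes back to Asmussen, Glynn and Thorisson [1992], and the two-stage coin below follows Huber [2017].

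We use the following result of Huber [2016]. Given $K>1$ and a coin of unknown bias $u$ with $Ku\le1/2$, one can flip a coin of bias $Ku$ using at most $19K$ flips on average.

**Lemma 1.** *Suppose that we can draw from a law $P$ and test membership in a set $A$. Suppose that $P(A)\le\eta b$ for known $b\in(0,1]$ and $\eta\in(0,1/4]$. Then*
$$P=(1-b)P(\cdot\mid A^c)+bQ,$$
*where $Q$ can be sampled with at most $\kappa/b+2$ draws on average, and $\kappa=(1+19\eta)/(1-2\eta)$.*

*Proof.* Put $x=P(A)/b\le\eta$ and $\lambda=1/(1-2\eta)$. The identity holds with $Q=xP(\cdot\mid A)+(1-x)P(\cdot\mid A^c)$.

Repeat the following until it fails or succeeds: fail with probability $1/(1+\lambda/b)$; otherwise draw from $P$, and succeed if the draw is in $A$. This uses at most $\lambda/b$ draws on average. It succeeds with probability $\lambda x/(1+\lambda x)$, and then delivers a draw from $P(\cdot\mid A)$.

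Keep that draw with probability $1-2\eta$. In the remaining case, keep it if a fresh coin of bias $x/(2\eta)\le1/2$ shows heads. This coin costs at most $19/(2\eta b)$ draws on average. The draw is kept with probability $1-2\eta+x=(1+\lambda x)/\lambda$, so the overall probability of keeping a draw is $x$.

If nothing is kept, sample $P(\cdot\mid A^c)$ by rejection. The mean cost is at most $\lambda/b+\lambda\eta\cdot2\eta\cdot19/(2\eta b)+4/3$. $\square$

We shall also need to *list* which of infinitely many independent events occur, when their probabilities $b_i$ are known and summable, with known bounds on the tails of the sum. The next occurrence after $i$ is the first $k$ with $U>\prod_{i<j\le k}(1-b_j)$. There is none if $U$ is below the infinite product. These comparisons are decided in finite time almost surely, as in the series method [Devroye, 1986].

The next lemma adapts the doubling idea of Devroye and James. Two different values of $Y$ are used to extract from $Z$ an independent summand of known law.

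**Lemma 2.** *Fix an integer $k\ge1$. In either model, one can generate $(J,a,r,\ell)$ with $2J$ calls so that*
$$Z\stackrel{\mathcal L}{=}a+r(Z'+\ell B_{k,k}).\tag{3}$$
*Given $(J,a,r,\ell)$, the variables $Z'$ and $B_{k,k}$ are independent, and $Z'$ is distributed as the series (1) built from $V_{2J+1},V_{2J+2},\ldots$. The variable $J$ has an exponential tail, and $\ell\ge\delta/J^2$ for a constant $\delta>0$.*

*Proof.* Put $X_j=V_{2j-1}$ and $S_j=1-(1-V_{2j-1})(1-V_{2j})$. Then $R_{2j}=R_{2j-2}(1-S_j)$, and the $j$-th pair of terms in (1) equals

$$R_{2j-2}\big(S_jY_{2j}+X_j(Y_{2j-1}-Y_{2j})\big).\tag{4}$$

Let $f_j$ be the density of $(X_j,S_j)$. We claim that there are $\delta>0$ and intervals $I_j,I_j'$ with $|I_j|\ge\delta/j$ and $f_j\ge\delta/(|I_j||I'_j|)$ on $I_j\times I_j'$.

In the i.i.d. model, $f_j(x,s)=h(x)h((s-x)/(1-x))/(1-x)$. This is at least $\beta^2$ on the image of $[v_0,v_1]^2$, which contains a rectangle. In the Poisson–Dirichlet model,

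$$f_j(x,s)=c_j\,\frac{(x(s-x))^{-\alpha}(1-s)^{\theta+2j\alpha-1}}{1-x},\qquad c_j\asymp j^{2-2\alpha}.$$

This is at least a constant times $j^2$ on $[\frac1{8j},\frac2{8j}]\times[\frac3{8j},\frac4{8j}]$, which proves the claim.

Let $g_j$ be the density under which $s$ is uniform on $I'_j$ and $x$ is an independent $B_{k,k}$ rescaled to $I_j$. The density of $B_{k,k}$ is at most $2k$, so $\delta g_j\le2kf_j$. Generate the pairs in order, and mark pair $j$ with probability $\delta g_j/(2kf_j)$, evaluated at $(X_j,S_j)$. Each pair is marked with probability $\delta/(2k)$, and a marked pair has density $g_j$.

Let $J$ be the first marked $j$ with $|Y_{2j-1}-Y_{2j}|\ge1/j$. Its tail is exponential because $Y$ is not constant. Now discard $X_J$. Given all the other variables, it is a rescaled $B_{k,k}$. By (4) and the symmetry of $B_{k,k}$, we get (3) with a known $a$, with $r=R_{2J}$, and with $\ell=|I_J|\,|Y_{2J-1}-Y_{2J}|/(1-S_J)$. $\square$

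## The algorithm for the i.i.d. model

Assume that $\Lambda(1)<\infty$. By Lemma 2 with $k=1$, it suffices to sample $Z+\ell U$ for a given $\ell$, so we restart the index $t$ at one. Fix $\gamma\in(0,1)$ and $\eta\in(0,1/4]$.

**Flags.** Let $b(x)=\min(1,H(x^{-\gamma})/\eta)$, a nondecreasing function on $(0,1]$, and put $b_t=b(R_{t-1})$. Call $t$ *flagged* if $U_t\le b_t$, where the $U_t$ are independent uniforms. Define $Y_t$ as follows.

- If $t$ is not flagged, $Y_t$ has the law of $Y$ given $|Y|\le R_{t-1}^{-\gamma}$. Rejection takes at most $4/3$ calls on average.
- If $t$ is flagged and $b_t<1$, $Y_t$ has the law $Q$ of Lemma 1, with $b=b_t$ and $A=\{|Y|>R_{t-1}^{-\gamma}\}$.
- If $b_t=1$, $Y_t$ is the result of one call.

By Lemma 1, given the weights, the $Y_t$ are independent copies of $Y$. The unflagged terms beyond $t$ contribute at most

$$\sum_{s>t}(R_{s-1}-R_s)R_{s-1}^{-\gamma}\le\int_0^{R_t}x^{-\gamma}\,dx=\frac{R_t^{1-\gamma}}{1-\gamma}\stackrel{\rm def}{=}e_t\tag{5}$$

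in absolute value.

**Finding all flags.** As in the work of Blanchet and Sigman [2011], the exceptional indices are found first. Here this takes no calls.

Write $h$ as a mixture that gives weight $\rho=\beta(v_1-v_0)/2$ to the uniform density on $[v_0,v_1]$. The other component can be sampled by rejection. Divide the indices into epochs $0,1,2,\ldots$, each ending with the next $V_t$ drawn from the uniform component. The epochs are independent. In epoch $i$ we have $b_t\le\bar b_i=b((1-v_0)^i)$.

The probability that epoch $i$ contains a $t$ with $U_t\le\bar b_i$ is

$$\frac{\bar b_i}{\bar b_i+\rho(1-\bar b_i)}\le\frac{\bar b_i}{\rho}.$$

These numbers are summable, since $\int_1^\infty H(x)\,dx/x<\infty$. List the epochs in which this event occurs. Any epoch can then be generated, conditionally on being listed or not, by rejection. Generating all epochs up to the last listed one reveals all flags.

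**Rounding.** Given $Z$, the first point of the random lattice $\ell(U+\mathbb Z)$ to the right of $Z$ is uniform on $(Z,Z+\ell)$. This is the dithering identity of quantization theory [Schuchman, 1964]. That point is known exactly once $Z$ is confined to an interval that contains no lattice point.

```
[Head.]     Get a, r, ℓ from Lemma 2 with k = 1
[Flags.]    Find all flagged t, and generate Y_t for each
            S ← sum of W_t Y_t over flagged t;  t ← 0
[Rounding.] Generate U uniform [0,1]
            While [S − e_t, S + e_t] meets ℓ(U + ℤ):
                  t ← t + 1
                  If t is not flagged: generate Y_t;  S ← S + W_t Y_t
            X ← first point of ℓ(U + ℤ) to the right of S
Return a + rX
```

By (5), the interval in the loop always contains $Z$. So the output is exact, provided that the loop ends.

**Cost.** Given $\ell$, the loop is executed more than $t$ times with probability at most $2\mathbb E\{e_t\}/\ell$, which decreases geometrically in $t$. Also $\mathbb E\{J\}$ and $\mathbb E\{1/\ell\}$ are finite. So the head and the loop together have finite mean cost.

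The function $\min(n,\cdot)$ is subadditive and concave. The flagged indices therefore contribute to $\mathbb E\{\min(N,n)\}$ at most

$$\sum_t\mathbb E\{b_t\min(n,\kappa/b_t+2)\}\le\kappa\sum_t\mathbb E\{\min(1,nb_t)\}+2\sum_t\mathbb E\{b_t\},\tag{6}$$

where terms with $b_t=0$ vanish.

The sequence $-\log R_t$ is a renewal process with mean step $\mu$. By the elementary renewal theorem, the expected number of its points in $[0,s]$ is at most $(1+\eta)s/\mu+C$. Integrating over level sets gives, for every nonincreasing $\varphi:[0,\infty)\to[0,1]$,

$$\sum_{t\ge0}\mathbb E\{\varphi(-\log R_t)\}\le\frac{1+\eta}{\mu}\int_0^\infty\varphi(s)\,ds+C.$$

Take $\varphi(s)=\min(1,nH(e^{\gamma s})/\eta)$, whose integral is $\mu\Lambda(n/\eta)/\gamma$. The case $n=1$ shows that the last sum in (6) is finite. We conclude that

$$\mathbb E\{\min(N,n)\}\le\frac{\kappa(1+\eta)}{\gamma}\,\Lambda(n/\eta)+C.\tag{7}$$

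Only the additive constant depends on the law of $Y$.

Since $\Lambda(n/\eta)\le\Lambda(n)/\eta$, this proves the first part of Theorem 1 in the i.i.d. model. Under the assumptions of Theorem 3, $\Lambda(n/\eta)\sim\Lambda(n)\to\infty$. The leading factor in (7) tends to one as $\eta\downarrow0$ and $\gamma\uparrow1$. This proves the upper bound in Theorem 3.

## Dirichlet means and generalized gamma convolutions

For $V=B_{1,\theta}$, the series (1) is the Dirichlet mean $Z_\theta$, and $\mu=1/\theta$. It exists if and only if $\mathbb E\{\log(1+|Y|)\}<\infty$ [Feigin and Tweedie, 1989]. The condition $\Lambda(1)<\infty$ is the same condition, imposed on the envelope. Thus every Dirichlet mean with a non-constant generator can be simulated exactly, given any bound on the tail of $Y$ that certifies the existence of the mean.

A known bound on $\mathbb E\{Y^2\}$ gives, through Chebyshev's inequality, $\Lambda(n)\sim(\theta/2)\log n$. A Gaussian tail bound gives $\Lambda(n)\sim(\theta/2)\log\log n$.

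For $Y\ge0$, the product $G_\theta Z_\theta$ is the generalized gamma convolution GGC$(\theta,Y)$. It can now be simulated under the same condition and at the same cost. The method of Devroye and James required compact support.

## Two parameter Poisson–Dirichlet means

Here the weights decay polynomially, and one threshold per index no longer controls the remainder well enough. We use a scale of thresholds, and replace rounding by a median.

Assume that $\Lambda(1)<\infty$, and fix an integer $k>\alpha/(1-\alpha)$. By Lemma 2, it suffices to sample $Z+\ell B_{k,k}$, where $Z$ now has parameters $\alpha$ and $\theta'=\theta+2J\alpha>0$. In the cost analysis, $C$ does not depend on $\ell$ or $\theta'$.

**A bound on each term.** Choose $x_0\ge1$ so that the numbers $x_i=2^ix_0$ satisfy $\sum_{i\ge0}H(x_i)\le1/16$. Put $b_0=1$ and $b_i=8H(x_{i-1})$ for $i\ge1$. Let $P_i$ be the law of $Y$ given $|Y|\le x_i$. It can be sampled with at most two calls on average.

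The set $\{|y|>x_{i-1}\}$ has $P_i$-probability at most $b_i/4$. Lemma 1 therefore gives

$$P_i=(1-b_i)P_{i-1}+b_iQ_i,$$

where $Q_i$ can be sampled with at most $C/b_i$ calls on average. We set $Q_0=P_0$. If $b_i=0$, then $P_i=P_{i-1}$ and $Q_i$ is never used.

Let $L$ be the largest $i$ for which an independent coin of bias $b_i$ shows heads, and draw from $Q_L$. By induction, the draw has law $P_i$ given $L\le i$. Letting $i\to\infty$ shows that it has the law of $Y$. Its absolute value is at most $x_L$. Comparing sums with integrals gives

$$\sum_ix_i^\alpha\min(1,nb_i)\le C(1+\Lambda(n)),\qquad\mathbb E\{x_L^\alpha\}<\infty.\tag{8}$$

Give each index $t$ an independent level $L_t$, and put $d_t=W_tx_{L_t}$. To *open* $t$ means to draw $Y_t$ from $Q_{L_t}$. The bound $|W_tY_t|\le d_t$ is known before $t$ is opened. By (2) and (8), $\sum_td_t<\infty$ almost surely.

We first describe the algorithm as if all the $d_t$ were available, and show afterwards that finitely many operations suffice.

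**The median.** Rank the indices so that $d_{(1)}\ge d_{(2)}\ge\cdots$. Let $T_i$ be the term $W_tY_t$ of rank $i$, and put

$$\sigma_i=\sum_{j>i}d_{(j)},\qquad z_i^\pm=\sum_{j\le i}T_j\pm\sigma_i.$$

Then $z_i^-\uparrow Z$ and $z_i^+\downarrow Z$. Choose $i_0$, without opening any index, so that $2\sigma_{i_0}<\ell$ and $4\sigma_i>\ell$ for all $i<i_0$.

Up to endpoints, the interval $(Z,Z+\ell)$ is the disjoint union of the following pieces:

- a central piece $[z^+_{i_0},z^-_{i_0}+\ell]$;
- for each $i>i_0$, a left piece $[z_i^+,z_{i-1}^+]$, of length $d_{(i)}-T_i$;
- for each $i>i_0$, a right piece $[z_{i-1}^-+\ell,z_i^-+\ell]$, of length $d_{(i)}+T_i$.

The two pieces of rank $i$ have total length $2d_{(i)}$, which does not involve the $Y_t$. So we can choose the piece containing a uniform point by opening at most one index.

```
Open the indices of rank at most i_0
For each of 2k − 1 points, independently:
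      Give it label i > i_0 with probability 2d_(i)/ℓ;
         with the remaining probability, assign it to the central piece
      If it has label i: open rank i (unless already open), and assign it
         to the right piece with probability (d_(i) + T_i)/(2d_(i)),
         and to the left piece otherwise
Find the piece that contains the median point
If that piece has rank i, open all ranks up to i
Place the points of that piece uniformly in it
Return the median point
```

The order of the pieces is known from their ranks and sides, so the piece containing the median can be found without further calls. Given all the terms of the series, the $2k-1$ points are independent and uniform on $(Z,Z+\ell)$. Their median is therefore distributed as $Z+\ell B_{k,k}$.

**Cost.** Put $r(x)=\sum_sd_s\mathbb 1\{d_s\le x\}$. If the median lies in a piece of rank $i$, then at least $k$ points have labels $\ge i$. So an index $t$ is opened only in one of three cases:

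1. Its rank is at most $i_0$, which implies $4r(d_t)>\ell$.
2. Its rank is a label.
3. At least $k$ labels are as large as its rank.

Let $O$ be the set of indices in these cases. Given the weights and levels,

$$\mathbb P\{t\in O\mid W,L\}\le C\min\big(1,\ d_t/\ell+(r(d_t)/\ell)^k\big).\tag{9}$$

We claim that, for every level $i$ of positive probability,

$$\sum_t\mathbb P\{t\in O\mid L_t=i\}\le C(1+\theta')^{k+1}(1+1/\ell)^kx_i^\alpha.\tag{10}$$

Put $\Phi(y)=\sum_t\min(1,yW_t)$. We first show that

$$\|\Phi(y)\|_{k+1}\le C(1+\theta')y^\alpha,\qquad y\ge1,\tag{11}$$

where $\|\cdot\|_q$ is the $L^q$ norm. Let $K_j$ be the number of distinct indices in $j$ independent draws from the weights. Then $\mathbb E\{K_j\mid W\}\ge(1-1/e)\Phi(j)$. By the Chinese restaurant construction [Pitman, 2006, Chapter 3], $K_j$ is a Markov chain that increases by one with probability $(\theta'+\alpha K_j)/(\theta'+j)$ and otherwise stays put.

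The mean of the rising factorial of order $q$ of $K_j+\theta'/\alpha$ is therefore multiplied by $1+q\alpha/(\theta'+j)$ at step $j$. Since $K_1=1$, it follows that $\|K_j\|_q\le(q+\theta'/\alpha)(ej)^\alpha$. Taking $j=\lceil y\rceil$ gives (11).

Next, fix $x\in(0,1]$. Given the weights, $r(x)/x$ is a sum of independent $[0,1]$-valued variables. Its mean is at most $F_x=\mathbb E\{\Phi(x_L/x)\mid W\}$. By (8), (11) and Minkowski's inequality, $\|F_x\|_{k+1}\le C(1+\theta')x^{-\alpha}$.

Any sum $S$ of independent $[0,1]$-valued variables satisfies, for $u\ge0$,

$$\mathbb E\{(u+S)^k\}\le(u+\mathbb E\{S\})\,\mathbb E\{(u+1+S)^{k-1}\},$$

as one sees by expanding one factor. Fixing one level adds at most one to $r(x)/x$. Induction on $k$ now gives

$$\mathbb E\{r(x)^k\mid W,\ L_t=i\}\le x^k(k+F_x)^k.$$

We sum (9) with $d_t=yW_t$, where $y=x_i$. The indices with $yW_t>1$ and the terms $d_t/\ell$ together contribute at most $C(1+1/\ell)\mathbb E\{\Phi(y)\}$. For $x=1,\frac12,\frac14,\ldots$, at most $\Phi(2y/x)$ indices have $x/2<yW_t\le x$, and these have $r(d_t)\le r(x)$. By Hölder's inequality, their remaining contribution is at most

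$$C\ell^{-k}x^k\,\mathbb E\{\Phi(2y/x)(k+F_x)^k\}\le C\ell^{-k}(1+\theta')^{k+1}y^\alpha x^{k-(k+1)\alpha}.$$

The last exponent is positive by the choice of $k$. Summing over $x$ proves (10).

Given the levels, $O$ is independent of the costs of opening. Since $\mathbb P\{L=i\}\le b_i$, the truncated mean cost is at most

$$\sum_{i:\,b_i>0}b_i\min(n,C/b_i)\sum_t\mathbb P\{t\in O\mid L_t=i\}\le C(1+\theta')^{k+1}(1+1/\ell)^k(1+\Lambda(n)),$$

by (8) and (10). The factor in front of $1+\Lambda(n)$ is bounded by a polynomial in $J$, and so has finite mean. This is the bound in Theorem 1.

**Finitely many operations.** It suffices to generate the sequence $(V_t,L_t)$ together with guaranteed upper bounds on $\sum_{s>t}d_s$ that tend to zero. We can then find any rank, and compute each $\sigma_i$ to any precision.

To find $i_0$, examine $i=0,1,\ldots$ in turn, refining until either $2\sigma_i<\ell$ or $4\sigma_i>\ell$ is verified, and stop in the first case. Labels are chosen by inversion. Points are placed in a piece by rejection from a larger interval. In these last two steps, infinite sums are only compared with independent uniform variables, so each comparison ends almost surely.

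To obtain the bounds, divide the indices into blocks $(n_{j-1},n_j]$, with $n_0=0$. Put

$$\pi_j=\frac{R_{n_j}}{R_{n_{j-1}}},\qquad\tau_j=\sum_{n_{j-1}<t\le n_j}\frac{d_t}{R_{n_{j-1}}},\qquad\lambda_j=\prod_{i=1}^j2^{i+3}.$$

The variables $\pi_j$ and $\tau_j$ depend only on block $j$. Call that block *bad* if

$$\pi_j>2^{j+3}\mathbb E\{\pi_j\}\qquad\text{or}\qquad\lambda_j\mathbb E\{R_{n_{j-1}}\}\tau_j>1.$$

The first event has probability at most $2^{-j-3}$. By subadditivity and Jensen's inequality, the second has probability at most

$$\sum_{t>n_{j-1}}\mathbb E\big\{\min(1,\lambda_j\mathbb E\{W_t\}x_L)\big\}.$$

This is the tail of a convergent series, by (2) and (8). For $j\ge2$, choose $n_{j-1}$ so that it is at most $2^{-j-3}$.

Now apply Lemma 1 to whole blocks, with $b=2^{-j}$ and $\eta=1/4$. That is, flag block $j\ge2$ with probability $2^{-j}$, and list the flags. Draw flagged blocks from $Q$, and draw the others conditionally on not being bad. The blocks have the correct joint law, and we know a $j_0\ge1$ beyond which none is bad.

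For $j>j_0$, the sum of the $d_t$ over block $j$ is

$$R_{n_{j-1}}\tau_j\le\frac{R_{n_{j_0}}}{\mathbb E\{R_{n_{j_0}}\}}\,\lambda_{j-1}\mathbb E\{R_{n_{j-1}}\}\tau_j\le\frac{R_{n_{j_0}}}{\mathbb E\{R_{n_{j_0}}\}}\,2^{-j-3}.$$

These are the required bounds, and no calls were needed to get them. The first part of Theorem 1 is proved.

## Lower bounds

A sampler cannot notice a change in the input until one of its calls is affected. A rare large value, however, can change $Z$ from any of many positions in the series. The next lemma compares these two effects. It holds for arbitrary nonnegative weights independent of the $Y_t$.

Let $Y$, $\bar Y$ and an event $A$ be defined on one probability space, with $|Y|\le\bar Y$ and $\mathbb P\{A\}=\epsilon$. Put

$$Y^0=Y\mathbb 1_{A^c},\qquad Y^1=Y^0+\bar Y\mathbb 1_A.$$

Build the series $\bar Z$, $Z^0$ and $Z^1$ from the same weights and from independent copies $(Y_t,\bar Y_t,A_t)$. Assume that $\bar Z<\infty$ almost surely. For $M>0$, define

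$$\nu_M(x)=\mathbb E\big\{\mathbb 1\{\bar Z\le M\}\,\#\{t:xW_t>2M\}\big\}.$$

**Lemma 3.** *Suppose that a sampler is exact for the laws of $Y^0$ and $Y^1$. Let $N$ be its number of calls when it is fed copies of $Y$. For all integers $n\ge1$,*

$$\mathbb E\{\mathbb 1_A\nu_M(\bar Y)\}\le\mathbb P\{Z^1>M\}-\mathbb P\{Z^0>M\}\le\Big(\epsilon+\frac1n\Big)\mathbb E\{\min(N,n)\}.\tag{12}$$

*Proof.* Let $E_t$ be the event that $A_t$ occurs, $W_t\bar Y_t>2M$, and $\sum_{s\ne t}W_s\bar Y_s\le M$. These events are disjoint, and each implies $Z^0\le M<Z^1$. Since $Z^0\le Z^1$ always, the middle term of (12) is at least $\sum_t\mathbb P\{E_t\}$.

Replace $(A_t,\bar Y_t)$ in the first two conditions by an independent copy $(A,\bar Y)$. This does not change $\mathbb P\{E_t\}$, and it shows that

$$\mathbb P\{E_t\}\ge\mathbb P\{A,\ W_t\bar Y>2M,\ \bar Z\le M\}.$$

Summing over $t$ gives the first inequality.

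For the second, run the sampler on coupled streams of copies of $Y$, $Y^0$ and $Y^1$, with the same auxiliary randomness. The three outputs agree if $N\le n$ and none of $A_1,\ldots,A_N$ occurs. The event $\{N\ge i\}$ is independent of $A_i$. So the outputs fail to agree with probability at most

$$\mathbb P\{N>n\}+\epsilon\sum_{i\le n}\mathbb P\{N\ge i\}\le\Big(\frac1n+\epsilon\Big)\mathbb E\{\min(N,n)\}.\qquad\square$$

In both of our models there is a random variable $\zeta>0$ such that, almost surely,

$$\liminf_{x\to\infty}\frac{\#\{t:xW_t>1\}}{m(x)}\ge\zeta.\tag{13}$$

In the Poisson–Dirichlet model, the ranked weights satisfy $jW_{(j)}^\alpha\to\zeta\in(0,\infty)$ almost surely [Pitman and Yor, 1997, Propositions 10 and 14], which gives (13).

In the i.i.d. model we can take $\zeta=1$. Fix $\delta\in(0,1)$. By the strong law, for large $x$ every $t\le(1-\delta)m(x)$ has $R_{t-1}\ge x^{-1+\delta/2}$. Each such $t$ with $V_t>\delta$ then has $xW_t>1$. The proportion of these indices tends to $\mathbb P\{V>\delta\}$, and we let $\delta\downarrow0$.

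Fatou's lemma turns (13) into

$$\liminf_{x\to\infty}\nu_M(x)/m(x)\ge c_M.\tag{14}$$

Here $c_M=\mathbb P\{\bar Z\le M\}$ in the i.i.d. model, and $c_M=(2M)^{-\alpha}\mathbb E\{\zeta\mathbb 1\{\bar Z\le M\}\}$ in the other. In both, $c_M>0$ for large $M$.

Finally, let $q(u)=\inf\{x\ge0:H(x)\le u\}$, with $\inf\emptyset=\infty$. Then $q(u)>x$ if and only if $u<H(x)$. Every $Y$ with law in $\mathcal P(H)$ can be coupled with $U$ so that $|Y|\le q(U)$. If $H>0$ everywhere, then $q(\epsilon)\to\infty$ as $\epsilon\downarrow0$, and for small $\epsilon$,

$$\int_0^\epsilon m(q(u))\,du\ge\int_1^\infty\min(\epsilon,H)\,dm=\epsilon\Lambda(1/\epsilon).\tag{15}$$

**Proof of Theorem 2 and of the lower bound in Theorem 3.** Take $\bar Y=q(U)$ and $A=\{U\le\epsilon\}$. The tails of $|Y^0|$ and $|Y^1|$ are at most $H$. These variables differ from $Y$ with probability at most $\epsilon$, so they are not constant when $\epsilon$ is small. Their laws are thus in $\mathcal P(H)$.

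Fix $K\ge1$, and apply (12), (14) and (15) with $\epsilon=K/n$. This gives

$$\liminf_{n\to\infty}\frac{\mathbb E\{\min(N,n)\}}{\Lambda(n/K)}\ge\frac{K}{K+1}\,c_M.$$

The constant $c_M$ does not depend on the law of $Y$. Taking $K=1$ proves Theorem 2, since $\Lambda(n)\to\infty$ by monotone convergence.

Under the assumptions of Theorem 3, $\Lambda(n/K)\sim\Lambda(n)$. Letting $K$ and $M$ tend to infinity gives $c=1$. $\square$

**Proof of the second part of Theorem 1.** If $\Lambda(1)=\infty$, then $H>0$ everywhere. Let $Y$ be Bernoulli $(H(1)/2)$. Take $A=\{U\le\epsilon\}$ and $\bar Y=\min(q(U),y)$, with $y\ge1$. For small $\epsilon$, the laws of $Y^0$ and $Y^1$ are compactly supported members of $\mathcal P(H)$, for all $y$.

As $y\to\infty$, the difference $Z^1-Z^0$ increases to $\sum_tW_tq(U_t)\mathbb 1\{U_t\le\epsilon\}$. Given the weights, the terms of this series are independent. Their probabilities of exceeding one add up to

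$$\int_0^\epsilon\#\{t:W_tq(u)>1\}\,du,$$

which is almost surely infinite by (13) and (15). By the Borel–Cantelli lemma, the series diverges.

Thus $\mathbb P\{Z^1>1\}\to1$, while $Z^0\le1$. Now (12) gives $(\epsilon+1/n)\mathbb E\{\min(N,n)\}\ge1$. Letting $\epsilon\downarrow0$ shows that $N\ge n$ almost surely, for every $n$. So the sampler does not halt on this Bernoulli input. $\square$

The case $H\equiv1$ says that it is not enough to know that $Y$ is bounded, if nothing is known about the bound.

The infinite mean is not caused by the size of the class $\mathcal P(H)$. One unbounded law and its truncations already force it.

**Corollary 1.** *In either model, let $Y$ be unbounded above, and suppose that (1) converges absolutely with probability one. If a sampler is exact for $Y$ and for $Y\mathbb 1\{Y\le y\}$ for all large $y$, then $\mathbb E\{N\}=\infty$ on input $Y$.*

*Proof.* Take $\bar Y=|Y|$ and $A=\{Y>y\}$, so that $Y^1=Y$. Letting $n\to\infty$ in (12) gives $\mathbb E\{N\}\ge\nu_M(y)$. By (14), the right side tends to infinity with $y$ when $M$ is large. $\square$

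## Generating many variates

For power envelopes, sharing calls between outputs cannot improve the order of the worst-case cost. Let $H(x)=\min(1,x^{-p})$. In the i.i.d. model, let $p>0$ and $g(s)=s\log s$. In the Poisson–Dirichlet model, let $p>\alpha$ and $g(s)=s^{p/(p-\alpha)}$.

**Corollary 2.** *Fix a law in $\mathcal P(H)$ and $\delta>0$. There is a $K$ such that the following statements hold for all large $s$.*

(a) *With probability at least $1-\delta$, $s$ runs of our sampler use at most $Kg(s)$ calls.*

(b) *Suppose that $|Y|\le1$. Any procedure that returns $s$ independent exact copies of $Z$ for all laws in $\mathcal P(H)$ uses at least $g(s)/K$ calls on input $Y$, with probability at least $1-\delta$.*

*Proof.* By Markov's inequality, $s$ runs use more than $n$ calls with probability at most

$$s\,\mathbb E\{\min(N,n)\}/n\le Cs\Lambda(n)/n.$$

Here $\Lambda(n)\asymp\log n$ or $\Lambda(n)\asymp n^{\alpha/p}$, according to the model. Taking $n=\lfloor Kg(s)\rfloor$ gives (a).

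For (b), let $U$ be independent of $Y$, and take $\bar Y=U^{-1/p}$ and $A=\{U\le1/n\}$. Fix $M\ge1$ with $c_M>0$. The first inequality of (12) involves no sampler. With (14) and (15), it gives $\mathbb P\{Z^1>M\}\ge c\Lambda(n)/n$ for large $n$.

Let $N$ be the total number of calls on input $Y$, and couple this run with the run on input $Y^1$. They agree with probability at least $(1-1/n)^n\mathbb P\{N\le n\}$. When they agree, all $s$ outputs are at most one. Hence

$$\mathbb P\{N\le n\}\le4\,\mathbb P\{Z^1\le M\}^s\le4\exp(-cs\Lambda(n)/n).$$

Take $n=\lceil g(s)/K\rceil$. $\square$

## Conclusions

In both models, a black box for $Y$ and a tail bound permit exact simulation precisely when $\Lambda(1)<\infty$. For unbounded envelopes, the optimal truncated mean cost has order $\Lambda(n)$ at every input law. For the envelopes in our table, this is the order of the number of weights $W_t$ with $W_tq(1/n)>1$: the positions at which a value of probability $1/n$ could still change the sum appreciably.

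We have counted calls only. The auxiliary work is finite almost surely, but we have not bounded it, and the Poisson–Dirichlet algorithm is not designed to be fast in that respect. The optimal constant remains open in the Poisson–Dirichlet model, and in the i.i.d. model when $\Lambda$ is not slowly varying.
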